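# Restricted Chase Termination: $\Pi^1_1$-Completeness for One Rule over Graphs, and a Dichotomy for Rule Heads

Claude

*Autonomous unpublished manuscript*

**Abstract.** The restricted chase adds facts to a database until a given set of existential rules is satisfied. Carral, Gerlach, Larroque, and Thomazo proved that it is $\Pi^1_1$-complete to decide whether all of its fair runs are finite, both on a given database and on all databases. We show that both problems remain $\Pi^1_1$-complete for a single constant-free rule over a single binary predicate. For constant-free rules, we also determine which heads cause this hardness. Call a head *balanced* if any two atoms of its core that share an existential variable contain the same frontier variables. If all heads are balanced, then fairness does not affect universal termination, and the two problems are in RE and $\Pi^0_2$, respectively. For every unbalanced head, one rule with that head, together with single-head rules, makes both problems $\Pi^1_1$-complete. In particular, both are $\Pi^1_1$-complete for rule sets with arity at most two and at most two atoms in each body and each head.

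## 1 Introduction

The chase computes a universal model of a knowledge base (KB), that is, of a database together with a finite set of existential rules. Its restricted variant applies a rule only where the head is not yet satisfied, so the order of applications matters. This order must be *fair*: no violation of a rule may be ignored forever. Fairness by itself can force termination.

**Example 1.** Consider the database $\{C(c,d)\}$ and the rules

$$
\begin{aligned}
C(x,b)&\to E(x,b), & C(x,b)\wedge E(x,b)&\to\exists z.\,E(x,z)\wedge B(z),\\
C(x,b)&\to B(b), & C(x,b)\wedge E(x,z)\wedge B(z)&\to C(z,b).
\end{aligned}
$$

As long as $B(d)$ is withheld, the chase can keep extending an $E$-path from $c$. A fair run eventually derives $B(d)$. From then on, $d$ satisfies the head of the existential rule wherever its body holds. Thus every fair run is finite, although an infinite unfair run exists.

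The term $d$ is an *emergency brake* in the sense of Krötzsch, Marx, and Rudolph [11]. Using infinitely many such brakes, Carral, Gerlach, Larroque, and Thomazo [3] proved $\Pi^1_1$-completeness of two classes:

- $\mathsf{CTK}^{rest}_\forall$, the KBs whose fair runs are all finite;
- $\mathsf{CTR}^{rest}_\forall$, the rule sets that form such a KB with every database.

Their reduction uses ternary predicates and many multi-head rules, some with more than ten head atoms. We strengthen their theorem in two ways.

- **One rule over graphs.** Both classes remain $\Pi^1_1$-complete for a single rule over a single binary predicate (Theorem 18). This follows from a translation that applies to any constant-free rule set and preserves both termination problems.
- **A dichotomy for heads.** For constant-free rules with only balanced heads (Definition 4), the two problems are in RE and $\Pi^0_2$ (Theorem 23). For *any* unbalanced head, both are $\Pi^1_1$-complete for rule sets made of one rule with that head and of single-head rules (Theorems 7 and 16).

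For the head $\exists z.\,E(y,z)\wedge B(z)$, the second result needs only arity two and two atoms per body. For rule set termination, none of the three bounds on arity, body size, and head size can be lowered. The two results are separate restrictions, since the single rule in the first has a large body and a large head.

**Example 2.** The head $\exists z.\,E(y,z)\wedge B(z)$ is unbalanced, because $B(z)$ does not mention $y$. This is why the one fact $B(d)$ in Example 1 can satisfy it for unboundedly many values of $y$. The head $\exists z.\,E(y,z)\wedge E(z,y)$ is balanced, and a fact can help to satisfy it only if the fact contains the value of $y$.

Our lower bounds do not rely on those of [3]. We let the chase guess a sequence of words, with one brake per word. A new brake is issued only after a context-free grammar has accepted the last two words. This test looks back only two words, so an ill-formed database cannot influence it for long.

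Sections 2 and 3 contain definitions and related work. Sections 4 and 5 prove the lower bounds for unbalanced heads. Section 6 gives the translation into one rule, and Section 7 treats balanced heads. Section 8 lists open problems.

## 2 Preliminaries

*First-Order Logic.* Terms are variables, constants, or nulls, and predicates have positive arity. A *fact* is an atom without variables. A *database* is a finite set of facts without nulls. A *rule* has the form $B\to\exists\vec z.\,H$, where the *body* $B$ and the *head* $H$ are finite non-empty sets of atoms whose terms are all variables. So all rules in this paper are constant-free. The *frontier* consists of the variables shared by $B$ and $H$. The other variables $\vec z$ of $H$ are *existential*. A rule is *single-head* if $|H|=1$. A KB is a pair $\langle\Sigma,D\rangle$ of a finite rule set and a database. A *match* of an atom set $A$ in a fact set $F$ is a substitution $h$ for the variables of $A$ with $h(A)\subseteq F$.

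*The Chase.* We use the terminology of [3]. A *trigger* is a rule together with a substitution $\sigma$ of constants or nulls for its body variables. It is *loaded* for $F$ if $\sigma$ matches the body in $F$. It is *obsolete* for $F$ if $\sigma$ extends to a match of the head in $F$. Its *output* is the head under $\sigma$, with distinct fresh nulls for the existential variables.

**Definition 3.** A *derivation* for $\langle\Sigma,D\rangle$ is a sequence $D=F_0,F_1,\dots$ in which each step *applies* a loaded, non-obsolete $\Sigma$-trigger by adding its output. It is *fair* for a trigger if that trigger is never loaded or is eventually obsolete. A *chase sequence* is a derivation that is fair for all $\Sigma$-triggers.

A KB is in $\mathsf{CTK}^{rest}_\forall$ if all its chase sequences are finite. A rule set $\Sigma$ is in $\mathsf{CTR}^{rest}_\forall$ if $\langle\Sigma,D\rangle\in\mathsf{CTK}^{rest}_\forall$ for every $D$. Both classes are in $\Pi^1_1$ [3], so our completeness results require only lower bounds.

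Being loaded and being obsolete persist along a derivation. Applying a trigger makes obsolete all triggers of the same rule that agree with it on the frontier. We may use any finite fact set as a database by treating its nulls as constants.

*Heads.* We regard a head $H$ together with the division of its variables into frontier and existential ones. A *homomorphism* between subsets of $H$ must fix the frontier variables. The *core* of $H$ is a smallest $K\subseteq H$ to which $H$ has a homomorphism. It is unique up to renaming existential variables, and it contains every frontier variable. By minimality, every homomorphism from $K$ to $K$ is onto, and hence permutes the variables of $K$.

Call two atoms of $K$ adjacent if they share an existential variable. The resulting connected components are the *pieces* of $K$. A trigger is obsolete exactly when its substitution extends to a match of each piece.

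**Definition 4.** A head is *balanced* if any two adjacent atoms of its core contain the same frontier variables.

Single atoms and heads without existential variables are balanced. So is $\exists z,z'.\,E(y,z)\wedge E(z',z)$, whose core has one atom.

*Computability Theory.* We use many-one reductions and the usual classes RE, $\Pi^0_2$, and $\Pi^1_1$ [13].

**Definition 5.** A *step grammar* $\mathcal G$ over an alphabet $\Gamma$ is a context-free grammar with terminals $\Gamma\uplus\{\#\}$ and start symbol $Z$ such that:

- every production has the form $X\to YY'$, where $Y$ and $Y'$ are terminals or nonterminals other than $Z$;
- every nonterminal derives a terminal word;
- $L(\mathcal G)\subseteq\#\Gamma^*\#\Gamma^*$.

We write $u\succ v$ if $\#u\#v\in L(\mathcal G)$. An *infinite chain* is a sequence $u_0\succ u_1\succ\cdots$.

**Lemma 6.** (1) There is a step grammar for which the set of words that start no infinite chain is $\Pi^1_1$-hard. (2) The set of step grammars without infinite chains is $\Pi^1_1$-hard.

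This lemma combines standard encodings and is proved in Appendix A.

## 3 Related Work

| Rule sets | KB termination | Rule set termination |
|---|---|---|
| Arbitrary | $\Pi^1_1$-complete [3] | $\Pi^1_1$-complete [3] |
| Single-head | in RE (via [6]) | in $\Pi^0_2$ (via [6]) |
| Balanced heads | in RE | in $\Pi^0_2$ |
| Single-head rules and one rule with a fixed unbalanced head | $\Pi^1_1$-complete | $\Pi^1_1$-complete |
| Arity, body size, and head size at most two | $\Pi^1_1$-complete | $\Pi^1_1$-complete |
| One rule, one binary predicate | $\Pi^1_1$-complete | $\Pi^1_1$-complete |

*Table 1. Universal termination of the restricted chase. The last four rows are proved here.*

*Chase Termination in the General Case.* Gogacz and Marcinkowski [5] proved that termination on all databases is undecidable. Bednarczyk, Ferens, and Ostropolski-Nalewaja [2] obtained this for the oblivious chase with single-head binary rules. Larroque and Manière [12] obtained it, for the restricted chase among others, within a class that has decidable query entailment. These lower bounds are arithmetical.

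The closest work is [3], the only earlier source of $\Pi^1_1$-hardness for these two problems that we know. We take from it the idea of issuing brakes one after another; the brake itself is due to [11]. Our lower bounds for KBs hold for a fixed rule set. That feature alone is not new, as the reduction of [3] can be applied to a universal machine.

*Fairness and Syntactic Fragments.* Gogacz, Marcinkowski, and Pieris [6] proved the *fairness theorem*: a single-head KB with an infinite derivation has an infinite chase sequence. They also showed that it fails for some multi-head rules. Section 7 extends their insertion argument to balanced heads, and our lower bounds show that no further head can be admitted. For multi-head rules with one body atom, rule set termination is decidable [4, Theorem 15].

*Single Rules and Small Signatures.* Encodings into one rule are known for Datalog [7], and encodings into one rule or one binary predicate are known for entailment with existential rules [1]. We need more than preservation of entailment. Our translation must preserve obsolescence and fairness, and it must behave correctly on databases that encode nothing. Its second step uses the classical replacement of relations by rigid graphs [9].

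## 4 Knowledge base termination

Let $H_0$ be the head $\exists z.\,E(y,z)\wedge B(z)$. A rule set is *small* if its predicates have arity at most two and each rule has at most two body atoms, two head atoms, and three variables.

**Theorem 7.** For every unbalanced head $H$, there is a rule set $\Sigma$, consisting of one rule with head $H$ (up to renaming variables) and of single-head rules, such that $\{D\mid\langle\Sigma,D\rangle\in\mathsf{CTK}^{rest}_\forall\}$ is $\Pi^1_1$-complete. For $H=H_0$, the rule set can be chosen small.

We reduce from Lemma 6(1). Fix a step grammar $\mathcal G$ and let $K$ be the core of $H$. Choose atoms $\alpha,\beta\in K$ that share an existential variable $z$, and a frontier variable $y$ that occurs in $\beta$ but not in $\alpha$. Let $P$ be the piece containing $\alpha$ and $\beta$, and let $\vec y_P$ list its frontier variables.

*Schema.* Let $\vec b$ be a list with one variable $b_v$ for each variable $v\ne y$ of $K$. We use two substitutions, also with terms in place of $x$ and $\vec b$:

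- $A\langle x,\vec b\rangle$ replaces $y$ by $x$ and every other frontier variable $v$ by $b_v$;
- $A[x,\vec b]$, for $A\subseteq K$, also replaces every existential variable $v$ by $b_v$.

As $y$ does not occur in $\alpha$, we write $\alpha[\vec b]$ for $\alpha[x,\vec b]$.

Every symbol of $\mathcal G$ is used as a binary predicate. We also use predicates $M,N,O,T$, predicates $C_0,\dots,C_m$, and $S_a$ for $a\in\Gamma\cup\{\#\}$. All of these are distinct and do not occur in $H$. An *$H$-fact* is a fact whose predicate occurs in $H$. An *edge* is a fact whose predicate is a terminal.

*The Reduction.* Our single-head rules cannot attach a new term to a brake in the step that creates it. Instead, the term must complete a *checklist* $\gamma_1,\dots,\gamma_m$ before it is used. The checklist consists of the following atoms, in this order:

1. $\gamma_1=N(b_z,\vec b)$ and $\gamma_2=S_\#(b_z,b_z)$;
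2. $S_a(w,b_z)$ for all $a\in\Gamma$ and all $w$ among $x,\vec b$;
3. the atoms of $(K\setminus\{\alpha\})[x,\vec b]$.

The rule set $\Sigma_{\mathcal G}$ has three groups of rules. The first operates the brakes, with $1\le j\le m$.

$$
\begin{aligned}
C_{j-1}(x,\vec b)&\to\gamma_j &&\text{(Item)}\\
C_{j-1}(x,\vec b)\wedge\gamma_j&\to C_j(x,\vec b) &&\text{(Tick)}\\
C_m(x,\vec b)&\to\alpha[\vec b] &&\text{(Pull)}\\
C_m(x,\vec b)&\to\exists\vec z.\,H\langle x,\vec b\rangle &&\text{(Gate)}
\end{aligned}
$$

The second appends a letter $a\in\Gamma$ to a term that has passed the gate.

$$
\begin{aligned}
P&\to M(\vec y_P,z) &&\text{(Match)}\\
C_m(x,\vec b)\wedge M(\vec y_P\langle x,\vec b\rangle,w)&\to T(x,w) &&\text{(Pass)}\\
T(x,w)&\to\exists x'.\,S_a(w,x') &&\text{(Letter)}\\
T(x,w)\wedge S_a(w,x')&\to a(x,x') &&\text{(Edge)}\\
C_m(x,\vec b)\wedge a(x,x')&\to C_0(x',\vec b) &&\text{(Inherit)}
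\end{aligned}
$$

The third checks the last two words and starts a new one. It has one rule (Parse) for each production $X\to YY'$.

$$
\begin{aligned}
Y(x,x')\wedge Y'(x',x'')&\to X(x,x'') &&\text{(Parse)}\\
Z(x_0,x)&\to\exists x'.\,S_\#(x,x') &&\text{(Root)}\\
Z(x_0,x)\wedge S_\#(x,x')&\to\#(x,x') &&\text{(Sep)}\\
Z(x_0,x)\wedge S_\#(x,x')&\to O(x') &&\text{(Open)}\\
O(x)&\to\exists\vec b.\,N(x,\vec b) &&\text{(Brake)}\\
O(x)\wedge N(x,\vec b)&\to C_0(x,\vec b) &&\text{(Init)}
\end{aligned}
$$

Only (Gate) has several head atoms. For $H=H_0$, the lists $\vec b$ and $\vec y_P$ have length one and $P$ has two atoms, so $\Sigma_{\mathcal G}$ is small.

After (Pull), the brake itself matches $P$, just as an output of (Gate) does. The first two parts of the checklist direct these spurious matches to $b_z$ and prevent growth from there.

For a word $u=a_1\cdots a_n$, let

$$D_u=\{\#(c_0,c_1),\ a_1(c_1,c_2),\ \dots,\ a_n(c_n,c_{n+1}),\ Z(c_0,c_{n+1})\}.$$

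*Correctness of the Reduction.* By Lemma 6(1), Theorem 7 is a consequence of the next statement. Its two directions are Lemmas 11 and 15.

**Proposition 8.** The KB $\langle\Sigma_{\mathcal G},D_u\rangle$ has an infinite chase sequence if and only if $u$ starts an infinite chain.

We study derivations from an *arbitrary* database $D$, as Section 5 needs this generality. A fact is *derived* if it is not in $D$. The rules (Gate), (Root), and (Brake) are applied *at* the value of $x$, and (Letter) is applied *at* the value of $w$. They create *gate*, *root*, *brake*, and *letter nulls* at that term.

We divide the terms into *regions*. The constants belong to the *initial region*, and each root null starts a new region. Every other null joins the region of the term at which it is created. A fact is *local* unless its predicate is $S_\#$, $\#$, or a nonterminal. A *brake* is a tuple $\vec b$ occurring in a fact $N(x,\vec b)$ or $C_j(x,\vec b)$.

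Note that every derived $H$-fact comes from some $C_j(x,\vec b)$ by (Item), (Pull), or (Gate). Its terms are among $x$, $\vec b$, and the gate nulls created in that step.

**Lemma 9.** The following hold at every step of every derivation.

1. The terms of a local fact lie in one region.
2. Every brake either is a brake of $D$ or is the tuple created by one application of (Brake).
3. If $C_j(x,\vec b)$ is present and contains a null, then the corresponding instances of $\gamma_1,\dots,\gamma_j$ are present. If moreover $j=m$ and $\alpha[\vec b]$ is present, then the (Gate) trigger on this fact is obsolete.
4. If $T(x,w)$ is present and contains a null, then, for some $\vec b$, the fact $C_m(x,\vec b)$ is present and $P\langle x,\vec b\rangle$ has a match sending $z$ to $w$.
5. (Brake) is applied only at constants and root nulls.
6. (Letter) is never applied at a root null or a letter null.

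*Proof.* (1) We use induction. The head of (Open) is unary. In every other rule that derives local facts, the frontier lies within a connected set of local body atoms, and new nulls join the region of those atoms.

(2) All rules other than (Brake) copy their brakes from the body.

(3) For $j\ge1$, such a fact was derived by (Tick) from $\gamma_j$ and $C_{j-1}(x,\vec b)$, so the first claim follows by induction. Under the additional assumptions, all of $K[x,\vec b]$ is present.

(4) The fact was derived by (Pass). The $M$-fact used contains $x$ and $w$, so it was derived by (Match).

(5) Suppose that $O(x)$ is present, where $x$ is a null but not a root null. It was derived from a fact $S_\#(\cdot,x)$. That fact must be an instance of $\gamma_2$, obtained from some $C_1(x',\vec b)$ with $b_z=x$. By (3), $N(x,\vec b)$ is present, so (Brake) is obsolete at $x$.

(6) Suppose that $T(x,w)$ is present, where $w$ is a root or letter null. By (4), $w$ occurs in an $H$-fact, derived from some $C_j(x',\vec b)$. By (2), $w$ is not in $\vec b$, so $w=x'$. The atoms from $K$ come last in the checklist, so by (3) the facts $S_a(w,b_z)$ are present for all $a\in\Gamma$. Hence (Letter) is obsolete at $w$. ∎

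Consider the region of a root null $r$. By Lemma 9(2,5), it has at most one brake $\vec b$, which consists of distinct nulls. We call $t=b_z$ its *sink*, and we call $r$ and the letter nulls of the region its *nodes*. We will use the following observation.

> $(\ast)$ If a term of this region is the second argument of an $S_a$-fact, an edge, or a nonterminal fact, or is the first argument of a $C_j$-fact, then it is a node or the sink.

For $S_a$-facts with $a\in\Gamma\cup\{\#\}$, this follows from (Item), (Letter), and (Root). The other positions only receive copies of these terms, possibly through an $O$-fact.

The region is *live* at a given step if it has a brake and neither $\alpha[\vec b]$ nor $C_0(t,\vec b)$ is present.

**Lemma 10.** Let $x$ be a node of a live region. Every match $h$ of $P\langle x,\vec b\rangle$ sends $z$ to a gate null created at $x$.

*Proof.* By $(\ast)$ and liveness, the $H$-facts of the region are of two kinds. There are *checklist facts* $\gamma[x',\vec b]$, where $\gamma\in K\setminus\{\alpha\}$ and $x'$ is a node. There are also facts in outputs of (Gate) at nodes. Let $\pi$ send each node to $y$, each $b_v$ to $v$, and each gate null to the variable for which it was created. Then $\pi$ maps all these facts into $H$, and it maps checklist facts into $K\setminus\{\alpha\}$.

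View $h$ as a match of $P$. Since $P$ is connected, $h(P)$ lies in the region. Let $g$ be $\pi\circ h$ on the variables of $P$ and the identity on the other variables of $K$. This is a homomorphism from $K$ to $H$. Following it by a homomorphism from $H$ to $K$ permutes the variables of $K$ and fixes the frontier. Therefore $g$ sends no existential variable to a frontier variable.

So $h$ sends each existential variable of $P$ either to a gate null or to some $b_v$ with $v$ existential. No $H$-fact of the region contains terms of both sorts. As $P$ is a piece, all its existential variables are sent to the same sort. If it is the second sort, then $h(P)$ consists of checklist facts. In that case $g$ maps $K$ into $K\setminus\{\alpha\}$, which is impossible for a core.

Thus $h(z)$ is a gate null. The fact $h(\beta)$ belongs to the output that created this null, and it contains $x$. The only node in that output is the one at which (Gate) was applied. ∎

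**Lemma 11.** If $u=u_0\succ u_1\succ\cdots$, then $\langle\Sigma_{\mathcal G},D_u\rangle$ has an infinite chase sequence.

*Proof.* We proceed in stages $i=0,1,\dots$. At the start of stage $i$, the current fact set $F$ will have a term $p_i$ such that:

- a path of edges labelled $\#u_i$ ends in $p_i$;
- some fact $Z(\cdot,p_i)$ is present;
- no fact $S_\#(p_i,\cdot)$ is present.

Initially, take $p_0=c_{n+1}$. Stage $i$ has four parts. We skip any step without existential variables whose conclusion is already present.

1. Apply (Root) at $p_i$, creating $r$.
2. Go through the finitely many triggers loaded for $F$, and apply each one that is not obsolete when its turn comes. None of them mentions $r$. Afterwards, $r$ still occurs only in $S_\#(p_i,r)$.
3. Apply (Sep), (Open), (Brake), and (Init) to obtain $\#(p_i,r)$ and $C_0(r,\vec b)$, with a fresh brake $\vec b$.
4. Starting with $x=r$, do the following for each letter $a$ of $u_{i+1}$. Complete the checklist for $x$, and apply (Gate) at $x$. Let $w$ be the null created for $z$. Apply (Match), (Pass), (Letter), (Edge), and (Inherit) to obtain $a(x,x')$ and $C_0(x',\vec b)$ for a fresh $x'$. Continue with $x'$.

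The region of $r$ is live throughout part 4. Indeed, we do not derive $C_0(t,\vec b)$, and $\alpha[\vec b]$ is neither a checklist fact nor part of an output of (Gate). No gate null has yet been created at the current $x$, so by Lemma 10 the (Gate) trigger is not obsolete. The (Letter) trigger is not obsolete either, as $w$ occurs in no $S_a$-fact.

Let $p_{i+1}$ be the last node reached. A path labelled $\#u_i\#u_{i+1}\in L(\mathcal G)$ ends there, so we finish the stage by deriving $Z(\cdot,p_{i+1})$ with (Parse). The only $S_\#$-fact that can start in the new region so far is $S_\#(t,t)$. Hence the invariant holds again.

The resulting derivation is infinite. It is fair because of part 2. ∎

For the converse, we show that regions are finite and that every node has a unique history.

**Lemma 12.** In a chase sequence from any database, every region is finite.

*Proof.* (Brake) is applied at most once at each term. By Lemma 9(2,5), the region therefore has finitely many brakes and brake nulls.

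Let $\vec b$ be one of these brakes that occurs in a $C_m$-fact. By fairness for (Pull), $\alpha[\vec b]$ is eventually present. By Lemma 9(3), any later application of (Gate) with this brake uses one of the finitely many triggers without nulls. So the region has finitely many gate nulls.

By Lemma 9(6), letter nulls are created only at constants, brake nulls, and gate nulls. At most $|\Gamma|$ are created at each. ∎

**Lemma 13.** Consider any derivation, and the region of a root null $r$ created at $p$.

1. Neither (Gate) nor (Root) is applied at the sink.
2. The only edge that can enter $r$ is $\#(p,r)$. For each letter null $x'$ of the region, there are an older node $x$ of the region and a letter $a\in\Gamma$ such that the only edge that can enter $x'$ is $a(x,x')$.

*Proof.* (1) A fact $Z(\cdot,t)$ requires an earlier edge into $t$. The fact $C_0(t,\vec b)$ requires one too, as it comes from such an edge or, through $O(t)$, from $Z(\cdot,t)$. So neither rule can be applied at $t$ before an edge enters $t$.

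Consider the moment just before the first such edge is derived. Neither $Z(\cdot,t)$ nor $C_0(t,\vec b)$ is present. The edge therefore comes from (Edge), applied to some $T(x,w)$ and $S_a(w,t)$. By Lemma 9(4), $C_m(x,\vec b)$ is present and some match of $P\langle x,\vec b\rangle$ sends $z$ to $w$. By $(\ast)$, $x$ is a node. The fact $S_a(w,t)$ comes from a checklist, so $w$ is not a gate null.

By Lemma 10, the region is not live, which means that $\alpha[\vec b]$ is present. From now on, every loaded (Gate) trigger in the region is obsolete by Lemma 9(3). The same item shows that $S_\#(t,t)$ is present, so (Root) is obsolete at $t$.

(2) An edge into a null is derived from an $S_a$-fact ending in that null. For a node, the only such fact is the one that created it. This settles the claim for $r$.

Let $x'$ be created in $S_a(w,x')$. By Lemma 9(6), $w$ is not a node. Nor is it a brake null, since then Lemma 9(3,4) would make the trigger obsolete. So $w$ is a gate null. By $(\ast)$ and part (1), it was created at a node $x$.

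Any edge into $x'$ has the form $a(x'',x')$ with $T(x'',w)$ present. By Lemma 9(4) and $(\ast)$, $x''$ is a node or the sink, and some image of $\beta$ contains both $x''$ and $w$. By $(\ast)$ and Lemma 9(2), $w$ occurs in no $C_j$-fact. Hence every $H$-fact containing $w$ belongs to the output that created $w$. The terms of this output are $x$, gate nulls, and terms $b_v$ for frontier variables $v$. The sink is not among them, so $x''=x$. ∎

From now on, a *path* is a directed path whose steps are edges or database facts with a nonterminal predicate other than $Z$. Its *label* is its sequence of predicates. By induction on (Parse), every derived nonterminal fact $X(c,d)$ has a *witness*: a path from $c$ to $d$ whose label can be derived from $X$ in $\mathcal G$.

**Lemma 14.** In an infinite chase sequence from any database, there are a term $p_0$ of the initial region, nulls $p_1,p_2,\dots$, and words $u_1,u_2,\ldots\in\Gamma^*$ such that:

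1. for every $i\ge0$, some fact $Z(\cdot,p_i)$ occurs;
2. for $i\geq1$, every path ending in $p_i$ either is labelled by a suffix of $\#u_1\cdots\#u_i$, or consists of a path ending in $p_0$ followed by a path labelled by this whole word.

*Proof.* The sequence has infinitely many terms. Make the region of a root null a child of the region in which that null was created. Regions are finite, and (Root) is applied at most once at each term. So this tree of regions is infinite and finitely branching.

By König's lemma, it has an infinite branch. Let $r_1,r_2,\dots$ be the root nulls on that branch, and let $p_i$ be the term at which $r_{i+1}$ was created. This gives (1).

For $i\ge1$, $p_i$ is a node of the region of $r_i$, by $(\ast)$ and Lemma 13(1). By Lemma 13(2), there is only one possible backward route from $p_i$ to $r_i$, and from there to $p_{i-1}$. Let $\#u_i$ be its label, read forwards. No database fact ends in a null, so (2) follows. ∎

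**Lemma 15.** If $\langle\Sigma_{\mathcal G},D_u\rangle$ has an infinite chase sequence, then $u$ starts an infinite chain.

*Proof.* No step derives a local fact in the initial region, or an $S_\#$-fact or $\#$-edge ending there. Indeed, the first such step would need a $C_j$-, $H$-, $T$-, or $O$-fact in that region, or an $S_\#$-fact ending there. The database $D_u$ has none of these.

So the initial region consists of the constants, and only edges of $D_u$ enter it. A path ending in a constant contains at most one $\#$, so no derived $Z$-fact ends in a constant. Thus $p_0=c_{n+1}$ in Lemma 14.

Put $u_0=u$. For $i\ge1$, a witness for $Z(\cdot,p_i)$ is labelled by a word of $L(\mathcal G)$ that is a suffix of $\#u_0\#u_1\cdots\#u_i$. This word must be $\#u_{i-1}\#u_i$, so $u_{i-1}\succ u_i$. ∎

## 5 Rule set termination

**Theorem 16.** For every unbalanced head $H$, the class $\mathsf{CTR}^{rest}_\forall$ is $\Pi^1_1$-complete on rule sets consisting of one rule with head $H$ and of single-head rules. For $H=H_0$, this holds even if the rule sets are also small.

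We use the rule sets $\Sigma_{\mathcal G}$ again and reduce from Lemma 6(2). If $\mathcal G$ has an infinite chain, then $\Sigma_{\mathcal G}\notin\mathsf{CTR}^{rest}_\forall$ by Lemma 11. The next lemma gives the converse.

**Lemma 17.** If $\langle\Sigma_{\mathcal G},D\rangle$ has an infinite chase sequence for some database $D$, then $\mathcal G$ has an infinite chain.

*Proof.* Take $p_i$ and $u_i$ from Lemma 14. For $i\ge3$, let $\omega$ be the label of a witness for $Z(\cdot,p_i)$. Every nonterminal derives a terminal word, so $\omega$ derives a word of $L(\mathcal G)$. Hence $\omega$ contains at most two symbols $\#$.

By Lemma 14(2), $\omega$ is then a suffix of $\#u_1\cdots\#u_i$. In particular, it is a terminal word and belongs to $L(\mathcal G)$. So $\omega=\#u_{i-1}\#u_i$, and we obtain $u_2\succ u_3\succ\cdots$. ∎

## 6 One rule over one binary predicate

**Theorem 18.** Let $E$ be a binary predicate.

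1. The set of rules $\rho$ over $E$ with $\{\rho\}\in\mathsf{CTR}^{rest}_\forall$ is $\Pi^1_1$-complete.
2. There is a rule $\rho$ over $E$ such that the set of databases $D$ over $E$ with $\langle\{\rho\},D\rangle\in\mathsf{CTK}^{rest}_\forall$ is $\Pi^1_1$-complete.

**Definition 19.** A *translation* computes a rule set $\Sigma'$ from each rule set $\Sigma$, and a database $D'$ from each KB $\langle\Sigma,D\rangle$, such that

$$
\begin{aligned}
\langle\Sigma,D\rangle\in\mathsf{CTK}^{rest}_\forall&\iff\langle\Sigma',D'\rangle\in\mathsf{CTK}^{rest}_\forall,\\
\Sigma\in\mathsf{CTR}^{rest}_\forall&\iff\Sigma'\in\mathsf{CTR}^{rest}_\forall.
\end{aligned}
$$

We obtain Theorem 18 from Theorems 7 and 16 by composing the translations of Lemmas 21 and 22. We discard database facts whose predicates do not occur in the rule set, since they have no effect. Both translations are verified with the following lemma.

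**Lemma 20.** Let $\Sigma,\Sigma'$ be rule sets, $\Lambda$ a set of $\Sigma'$-triggers, and $F_0$ a finite fact set. Suppose that each $\lambda\in\Lambda$ is assigned a $\Sigma$-trigger $\lambda^\downarrow$. Suppose also that each $F$ reachable from $F_0$ with triggers in $\Lambda$ is assigned a finite fact set $F^\downarrow$, such that:

- **(D1)** the $\Sigma$-triggers loaded for $F^\downarrow$ are exactly the $\lambda^\downarrow$ with $\lambda\in\Lambda$ loaded for $F$;
- **(D2)** such a $\lambda$ is obsolete for $F$ if and only if $\lambda^\downarrow$ is obsolete for $F^\downarrow$;
- **(D3)** if applying $\lambda$ to $F$ gives $F'$, then $(F')^\downarrow$ results from applying $\lambda^\downarrow$ to $F^\downarrow$.

Then $\langle\Sigma,F_0^\downarrow\rangle$ has an infinite chase sequence if and only if some infinite derivation from $F_0$ applies only triggers in $\Lambda$ and is fair for all of them.

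*Proof.* By (D1)–(D3), a derivation $F_0,F_1,\dots$ with triggers in $\Lambda$ yields a $\Sigma$-derivation $F_0^\downarrow,F_1^\downarrow,\dots$ of the same length. Up to names of nulls, every $\Sigma$-derivation from $F_0^\downarrow$ arises in this way, by choosing preimages of its triggers with (D1). Loaded triggers stay loaded. So, by (D1) and (D2), the first derivation is fair for $\Lambda$ exactly when the second is fair. ∎

**Lemma 21.** There is a translation for which $\Sigma'$ consists of one rule.

The single rule runs all rules of $\Sigma$ side by side. Its facts carry truth values, and a selector decides which rule reads and writes true facts. An arbitrary database may contain incorrect selectors, so every new element receives a correct selector table of its own.

*Proof.* Let $\Sigma$ consist of the rules $R_i=B_i\to\exists\vec z_i.\,H_i$ for $1\le i\le k$, with pairwise disjoint variables. We may assume $k\geq 1$ by adding a tautological rule.

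*The rule.* We use a binary predicate $\mathit{Val}$ and a $(k+1)$-ary predicate $\mathit{Sel}$. We also use a binary predicate $Q_j$ for each position $j$ of each predicate $Q$ of $\Sigma$. Every atom has two further arguments, which we do not display. In the rule, these are always the variables $s^-$ and $s^+$, standing for false and true.

Let $\vec e_i$ be the $k$-tuple with $s^+$ in position $i$ and $s^-$ elsewhere. Define

$$
\begin{aligned}
\mathit{El}(x)&=\{Q_j(s^-,x)\mid\text{all }Q,j\}\cup\{\mathit{Sel}(x,\vec e_i)\mid 1\le i\le k\},\\
\lceil Q(x_1,\dots,x_n)\rceil_s&=\{\mathit{Val}(w,s),Q_1(w,x_1),\dots,Q_n(w,x_n)\}.
\end{aligned}
$$

Here $w$ is a new variable for each occurrence of an atom, and the notation extends to atom sets by union. Let $X$ be the set of all body variables of $\Sigma$. The rule $\rho$ has the body

$$\{\mathit{Val}(s^-,s^-)\}\cup\mathit{El}(s^-)\cup\bigcup_{x\in X}\big(\mathit{El}(x)\cup\{\mathit{Sel}(x,s_1,\dots,s_k)\}\big)\cup\bigcup_i\lceil B_i\rceil_{s_i}.$$

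Its head is the union of $k$ *components*, the $i$-th being

$$\lceil H_i\rceil_{s_i}\cup\bigcup_{z\in\vec z_i}\mathit{El}(z).$$

The existential variables are the $\vec z_i$ and the variables $w$ of the head. Different components share none of them, and every head atom contains one.

*Worlds and regular triggers.* Consider a derivation for $\rho$ from any database $I$. The *world* of a fact is the pair $(c^-,c^+)$ of its hidden arguments. A trigger reads and writes facts of one world, and only facts of that world affect its obsolescence. So there are finitely many worlds, all occurring in $I$. Within a world, we read $s^-,s^+$ as $c^-,c^+$ in the notation above.

A trigger is *regular* if it sends $(s_1,\dots,s_k)$ to some $\vec e_i$. Every derived $\mathit{Sel}$-fact has the form $\mathit{Sel}(\cdot,\vec e_i)$. Hence a loaded irregular trigger sends all atoms $\mathit{Sel}(x,s_1,\dots,s_k)$ into $I$, and so sends the whole frontier to constants of $I$. It follows that **only finitely many irregular triggers are applied**.

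Next, take a loaded trigger and an index $j$ such that $\mathit{Val}(c^-,\sigma(s_j))$ is present. Then component $j$ is satisfied by sending all its existential variables to $c^-$. The other facts needed for this are in $\mathit{El}(c^-)$ and in the sets $\mathit{El}(\sigma(x))$ for $x\in X$. This has two consequences:

- every component with $\sigma(s_j)=c^-$ is satisfied;
- if $\mathit{Val}(c^-,c^+)$ is present, then all loaded regular triggers of the world are obsolete.

Call a world *good* if $I$ contains $\mathit{Val}(c^-,c^-)$ and $\mathit{El}(c^-)$ but not $\mathit{Val}(c^-,c^+)$. Facts without nulls are never derived, so regular triggers are applied only in good worlds. In a good world we have $c^-\ne c^+$, and $\mathit{Val}(c^-,c^+)$ never appears.

*Decoding a good world.* Let $\Lambda$ be the set of its regular triggers. Call a term $d$ an *element* of $F$ if $\mathit{El}(d)\subseteq F$. Let $F^\downarrow$ contain $Q(\vec d)$ if $\vec d$ consists of elements and $\lceil Q(\vec d)\rceil_{c^+}$ has a match in $F$. If $\lambda$ selects $\vec e_i$, let $\lambda^\downarrow$ be its restriction to $R_i$.

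For (D1), a loaded $\lambda$ clearly gives a loaded $\lambda^\downarrow$. Conversely, take an $R_i$-trigger loaded for $F^\downarrow$. Select $\vec e_i$, use the matches that witness its body facts, and send the variables of the other encoded bodies to $c^-$. This gives a loaded trigger in $\Lambda$.

For (D2), all components other than $i$ are satisfied. Component $i$ is satisfied exactly when $\lambda^\downarrow$ is obsolete for $F^\downarrow$.

For (D3), an application does not turn an old term into an element. The only old term that gains facts as a first argument is $c^-$, and $\mathit{Val}(c^-,c^+)$ is absent. So old values of $w$ witness no new decoded facts. Among the new values of $w$, exactly those of component $i$ have value $c^+$. They encode the output of $\lambda^\downarrow$, whose terms are all elements.

*The translation.* Given $D$, choose new constants $c^-\ne c^+$. Let $D'$ consist of $\mathit{Val}(c^-,c^-)$, the sets $\mathit{El}(d)$ for $d=c^-$ and for each constant $d$ of $D$, and the sets $\lceil A\rceil_{c^+}$ for $A\in D$. Use a new constant for each $w$. Then $D'$ has a single world, which is good, and $(D')^\downarrow=D$. No irregular trigger is ever loaded. Lemma 20 gives the equivalence for KBs. It also shows that $\{\rho\}\notin\mathsf{CTR}^{rest}_\forall$ whenever $\Sigma\notin\mathsf{CTR}^{rest}_\forall$.

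Conversely, take an infinite chase sequence for $\rho$ from any database. Remove a finite prefix that contains all irregular applications. Some world receives infinitely many of the remaining applications, and this world is good. Delete the facts and steps of all other worlds. What remains is an infinite derivation that applies only triggers in $\Lambda$ and is fair for them. By Lemma 20, $\Sigma\notin\mathsf{CTR}^{rest}_\forall$. ∎

**Lemma 22.** There is a translation that preserves the number of rules and for which $\Sigma'$ and $D'$ use only the predicate $E$.

*Proof.* Add two unary predicates $U_1,U_2$ to those of $\Sigma$. Choose $n$ larger than all arities, and large enough to give each predicate $Q$ its own integer $\ell_Q$ with $n/2<\ell_Q<n$. Let $G_Q$ be the directed cycle $0\to1\to\dots\to n-1\to0$ with an additional chord $\ell_Q-1\to0$.

A homomorphism from $G_Q$ to $G_{Q'}$ exists only if $Q=Q'$, and then it is the identity. To see this, note that the simple cycles of $G_{Q'}$ have lengths $n$ and $\ell_{Q'}$, with $\ell_{Q'}<n<2\ell_{Q'}$. A closed walk of length $n$ must therefore go once around the long cycle. So the homomorphism is a rotation, and it must send the chord to the chord.

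*The rules.* The *gadget* of an atom $Q(x_1,\dots,x_r)$ is a copy of $G_Q$ on new variables $v_0,\dots,v_{n-1}$, together with the atoms $E(v_i,x_i)$ for $1\le i\le r$. We modify each rule of $\Sigma$ in two steps:

1. Add $U_1(x),U_2(x)$ to the body for each body variable $x$, and to the head for each existential variable $x$.
2. Replace each atom by its gadget. The new variables in the head are existential.

The result is $\Sigma'$.

*Decoding.* A term $d$ is *marked* in $F$ if the gadgets of both $U_1(d)$ and $U_2(d)$ have matches in $F$. For each predicate $Q$ of $\Sigma$, let $F^\downarrow$ contain $Q(\vec d)$ if all terms of $\vec d$ are marked and the gadget of $Q(\vec d)$ has a match in $F$. Let $\Lambda$ contain all $\Sigma'$-triggers, and let $\lambda^\downarrow$ be the restriction of $\lambda$ to the original rule. Conditions (D1) and (D2) follow directly from these definitions.

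For (D3), consider a derivation from any database $I$ over $E$. Call a null *plain* if it was created for an existential variable of $\Sigma$. All other nulls are *copy nulls*, each belonging to one copy of some $G_Q$. We maintain the following invariant: every derived $E$-fact starts in a copy null, and it ends in the same copy, in a constant, or in a plain null.

Under the invariant, every directed cycle lies in $I$ or within one copy. As $G_Q$ is strongly connected, each of its matches either lies in $I$ or is the identity onto a copy of $G_Q$. All predecessors of a copy null lie in its own copy, which cannot be a copy of both $G_{U_1}$ and $G_{U_2}$. So copy nulls are unmarked. A loaded trigger therefore sends its frontier to constants and plain nulls, and its application preserves the invariant.

An application adds no $E$-fact that starts in an old term. Hence every new match of a gadget uses a new copy. Such a match sends each argument either to the intended term or to an unmarked copy null. Consequently, the newly marked terms are exactly the new plain nulls, and decoding adds exactly the output of $\lambda^\downarrow$. This proves (D3).

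*The translation.* By Lemma 20, $\langle\Sigma',I\rangle\in\mathsf{CTK}^{rest}_\forall$ if and only if $\langle\Sigma,I^\downarrow\rangle\in\mathsf{CTK}^{rest}_\forall$, for every $I$. Given $D$, add $U_1(d),U_2(d)$ for each of its constants. Replace every fact by its gadget, using new constants for the copies, and call the result $D'$. The analysis of matches above, with the constants of $D$ in the role of plain nulls, gives $(D')^\downarrow=D$. Both equivalences of Definition 19 follow. ∎

With one rule, priorities between rules impose no restriction. The lower bounds of Theorem 18 therefore also hold for strategies defined by such priorities, including the Datalog-first chase.

## 7 Heads for which fairness is irrelevant

We now prove the other half of the dichotomy.

**Theorem 23.** If all heads of $\Sigma$ are balanced and $\langle\Sigma,D\rangle$ has an infinite derivation, then it has an infinite chase sequence. Restricted to rule sets with balanced heads, $\mathsf{CTK}^{rest}_\forall$ is in RE and $\mathsf{CTR}^{rest}_\forall$ is in $\Pi^0_2$.

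The reason is that no finite set of facts can act as a brake.

**Lemma 24.** Let all heads of $\Sigma$ be balanced. Let $F_0,F_1,\dots$ be an infinite derivation that applies $\lambda_n$ to $F_n$, and let $A$ be a finite fact set. Then $\lambda_n$ is obsolete for $F_n\cup A$ for only finitely many $n$.

*Proof.* Suppose that $\lambda_n=\langle R,\sigma\rangle$ is obsolete for $F_n\cup A$. It is not obsolete for $F_n$. So some piece $P$ of the core of its head has, under $\sigma$, a match in $F_n\cup A$ but none in $F_n$. This match sends an atom of $P$ into $A$. Since the head is balanced, that atom contains every frontier variable of $P$. Thus $\sigma$ sends all these variables to terms of $A$.

Charge $n$ to the triple consisting of $R$, $P$, and this assignment of the frontier variables of $P$. There are finitely many such triples. After $\lambda_n$ is applied, $P$ has a match under this assignment in $F_{n+1}$. So no triple is charged twice. ∎

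*Proof of Theorem 23.* As in [6], we insert neglected triggers one at a time. Let $\mu_1,\mu_2,\dots$ list all $\Sigma$-triggers, each infinitely often. We maintain an infinite derivation and a frozen prefix $F_0,\dots,F_\ell$ of it. Initially, $\ell=0$.

In round $k$, suppose that $\mu_k$ is loaded for $F_\ell$ and never becomes obsolete. Rename the nulls created after the frozen prefix so that infinitely many nulls are unused. Let $A$ be an output of $\mu_k$ with unused nulls. Choose $n\ge\ell$ larger than all the exceptional indices in Lemma 24. Then

$$F_0,\ \dots,\ F_n,\ F_n\cup A,\ F_{n+1}\cup A,\ \dots$$

is an infinite derivation with the same frozen prefix, and we continue with it. If the supposition fails, we keep the current derivation.

In both cases, we then extend the frozen prefix by at least one step. If $\mu_k$ was loaded for $F_\ell$, we extend it until $\mu_k$ is obsolete. The frozen prefixes converge to an infinite derivation. This derivation is fair, because every loaded trigger is considered in some later round.

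So a KB with balanced heads is in $\mathsf{CTK}^{rest}_\forall$ exactly when it has no infinite derivation. Up to names of nulls, its derivations form a computable, finitely branching tree. By König's lemma, the condition says that there is an $n$ for which no derivation has length $n$. This is in RE, and quantifying over all databases gives $\Pi^0_2$. ∎

For every unbalanced head, the fairness theorem fails for the rule set of Theorem 7. Otherwise, the last paragraph of the proof would place a $\Pi^1_1$-complete set in RE. Hence the balanced heads are exactly those that can be added to single-head rules while preserving the fairness theorem.

Finally, the bounds of two on arity, head size, and body size in Theorem 16 are optimal. With arity one or with one atom per head, all heads are balanced, and Theorem 23 applies. With one atom per body, rule set termination is decidable [4].

## 8 Open Problems

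Our two restrictions have not been combined. We do not know whether $\Pi^1_1$-hardness holds for a single rule with a two-atom head, even with unbounded arity. Our small rule sets use three variables per rule, and the proofs do not cover two variables. Lastly, the dichotomy allows arbitrary single-head rules beside the chosen head. A classification in which all other rules must be Datalog rules would need a different reduction, since ours uses single-head existential rules to create letters, roots, and brakes.

## A $\Pi^1_1$-hard Grammar Problems for the Reductions

We prove Lemma 6. Configuration graphs are used to encode well-founded relations in [10], and the reversal of every second configuration goes back to [8].

By Kleene's normal form [13, Chapter 16], there is a uniformly decidable family of prefix-closed sets $\mathcal T_e\subseteq\mathbb N^*$ such that $\{e\mid\mathcal T_e\text{ has no infinite branch}\}$ is $\Pi^1_1$-complete. Code the pairs $(e,\nu)$ with $\nu\in\mathbb N^*$ effectively as binary words $[e,\nu]$. Let

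$$R_e=\{([e,\nu],[e,\nu n])\mid\nu n\in\mathcal T_e\},\qquad R=\bigcup_e R_e.$$

These relations are uniformly decidable. The tree $\mathcal T_e$ has an infinite branch exactly when $[e,\varepsilon]$ starts an infinite $R$-chain, and also exactly when $R_e$ has any infinite chain. Both parts of the lemma therefore follow from the next claim.

**Claim.** From a decider for a relation $Q$ on binary words, one can compute a step grammar and a computable map $s\mapsto\hat s$ such that:

- $\succ$ has an infinite chain if and only if $Q$ has one;
- $\hat s$ starts an infinite $\succ$-chain if and only if $s$ starts an infinite $Q$-chain.

*Proof.* Construct a deterministic machine with one right-infinite tape, blank symbol $\square$, initial state $q_0$, and a state $q_f\ne q_0$ without outgoing transitions. On input $s\diamond s'$, where $\diamond$ is a separator, it reaches $q_f$ exactly when $(s,s')\in Q$. In that case, its tape holds $s'$ followed by blanks, and its head is on the first cell.

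Write configurations as words, with the state in front of the scanned cell. Let $c\vdash c'$ denote one machine step that stays within the cells written in $c$. Using a new symbol $\bullet$ as a timer, define $\leadsto$ by

$$
\begin{aligned}
c\,\bullet^{n+1}&\leadsto c'\,\bullet^{n} &&\text{if }c\vdash c',\\
q_f\,s\,\square^i\bullet^j&\leadsto q_0\,s\diamond s'\,\square^k\bullet^l &&\text{for all binary words }s,s'\text{ and all }i,j,k,l\ge0.
\end{aligned}
$$

An infinite $\leadsto$-chain has infinitely many steps of the second kind, since steps of the first kind decrease the timer. Between two consecutive steps of the second kind, the chain follows the run on some $s\diamond s'$ until it reaches $q_f$. Hence $(s,s')\in Q$, and the next run has $s'$ as its first input. This yields an infinite $Q$-chain. It starts with $s$ if the $\leadsto$-chain starts with $q_fs$. Conversely, an infinite $Q$-chain from $s$ gives an infinite $\leadsto$-chain from $q_fs$, by choosing $k$ and $l$ large enough each time.

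With two more symbols $\triangleright,\triangleleft$, and writing $w^{\mathrm{rev}}$ for the reversal of $w$, let

$$L=\{\#{\triangleright}\,v\,\#{\triangleleft}\,w^{\mathrm{rev}}\mid v\leadsto w\}\ \cup\ \{\#{\triangleleft}\,v^{\mathrm{rev}}\,\#{\triangleright}\,w\mid v\leadsto w\}.$$

The chains defined by $L$ are the $\leadsto$-chains with every second word reversed and with the direction of each word marked. So $\hat s={\triangleright}\,q_fs$ has the required property.

It remains to find a step grammar for $L$. A machine step changes only a window of bounded length, so $\leadsto$ is recognised by a nondeterministic finite transducer. For the first half of $L$, take the following productions:

- $X_p\to a\,X_{p'}\,b^{\mathrm{rev}}$ for each transition from $p$ to $p'$ that reads the word $a$ and writes the word $b$;
- $X_p\to\#{\triangleleft}$ for each final state $p$;
- $Z\to\#{\triangleright}\,X_p$ for the initial state $p$.

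For the second half, use a disjoint copy of the reversed transducer and exchange the two markers. The language $L$ is non-empty and all its words have length at least two. Convert the grammar to Chomsky normal form, substitute away the productions $X\to a$, and remove unproductive nonterminals. The result is a step grammar for $L$. ∎
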